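# Blind Source Separation from Exponentially Rare Events

Claude

*Autonomous unpublished manuscript*

**Recorded data are often a biased selection from the signals that were mixed, and selection destroys the independence on which blind source separation (BSS) relies. We determine how much of a linear mixture survives an arbitrary unknown selection rule. The $n$ independent sources are assumed to be uniformly nongaussian, with tails uniformly bounded by gaussian ones; the mixing matrix is any invertible matrix. If samples are retained with probability $\alpha$, a polynomial-time algorithm recovers the mixing matrix and the sources with squared error $O(\ln(1/\alpha))$, plus an arbitrarily small term. This error is summed over all sources, and its constant does not depend on $n$. Neither the running time nor the number of retained samples needed depends on $\alpha$. For identically distributed sources with a density, the bound is optimal up to a constant factor when $\ln(1/\alpha)$ lies between a constant and $n$, and the error per source can be made to vanish under every selection rule if and only if $\alpha=e^{-o(n)}$. The algorithm also tolerates arbitrary perturbations of all samples, with additional error proportional to their mean energy.**

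## 1 Introduction

In linear blind source separation (BSS), an unknown invertible matrix mixes independent sources, and both are to be found from the mixtures. Comon (1994) showed that this is possible up to scaling and permutation if at most one source is gaussian; Forré (2026) gives a recent account.

Theis (2004) derived this result from the fact that the logarithmic density of an independent vector has a diagonal Hessian. He concluded that BSS is a local problem: after whitening, the Hessian at one point with distinct eigenvalues determines the mixing matrix (see also Lin, 1998). This suggests that sources can be separated even if almost all of the distribution is never seen. However, the argument needs the exact density near that point, and Theis notes that density estimates are unreliable both locally and in high dimensions. It also fails if samples near the point are recorded with an unknown varying probability, because the Hessian of the logarithm of that probability is added to the one being sought.

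We prove a form of locality that is free of these difficulties. Let the data be retained by any rule whatever, with overall probability $\alpha$. For uniformly nongaussian sources with gaussian-type tails, we recover all $n$ sources in polynomial time with a total squared error of order $\ln(1/\alpha)$ (see theorem 2). Thus each halving of the retained population costs only a bounded number of sources, and an event of probability $e^{-cn}$, for a small constant $c$, still reveals 99% of them accurately. For identically distributed sources with a density, no estimator attains a smaller order when $\ln(1/\alpha)$ lies between a constant and $n$ (see theorem 3). A consequence is an exponential version of Comon's theorem for this class of sources (see corollary 1).

Polynomial-time BSS is known for exact mixtures and under additive gaussian noise (Frieze, Jerrum, & Kannan, 1996; Arora, Ge, Moitra, & Sachdeva, 2012; Goyal, Vempala, & Xiao, 2014). Kothari, Steinhardt, and Steurer (2018) allow a small fraction of outliers, which covers selection with $\alpha$ close to one. In our setting, the observed law can be at total variation distance $1-e^{-cn}$ from the model. Schell (2023) and Buchholz and Schölkopf (2024) study stability under small violations of the model. Work on truncated samples obtains consistent estimates, but for parametric families and truncation sets that are known or belong to a restricted class (Daskalakis, Gouleakis, Tzamos, & Zampetakis, 2018; Kontonis, Tzamos, & Zampetakis, 2019; Lee, Mehrotra, & Zampetakis, 2024). To our knowledge, even identifiability at the rate given here was not known.

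Several of our tools are borrowed. Replacing corrupted data by nearby regular data is a principle of robust statistics (Zhu, Jiao, & Steinhardt, 2022). We implement it by a moment relaxation (Lasserre, 2001), as Kothari et al. (2018) do for outliers. We compute cumulants by a formula of Good (1975). Spectral clipping and random contraction of tensors come from Ma, Shi, and Steurer (2016) and Schramm and Steurer (2017). The main new ingredients are a dimension-free inequality for cumulants tested against separated tensors (see theorem 1) and a projection step that converts this one-directional information into control of the whole tensor (see lemma 6).

Section 2 introduces separated tensors and proves the inequality. Section 3 states the separability theorem, shows its optimality, and reduces selection to a small displacement of the data. Section 4 gives the algorithm and completes the proof. Section 5 treats postnonlinear distortions.

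## 2 Separated Tensors and Relaxed Samples

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm. For a symmetric tensor $T$, its contraction with vectors $v_1,\dots,v_p$ is $T[v_1,\dots,v_p]$, or $T[v^p]$ if they all equal $v$. The product $u\cdot x=\sum_l u_lx_l$ is bilinear, also for complex vectors.

Let $n\ge2$. Fix an integer $r\ge3$ and numbers $\Lambda,\gamma_0,B>0$. In this section, $C$ denotes constants that depend only on $r,\Lambda,\gamma_0,B$. Let $\mathcal T$ be the Euclidean space of tuples $K=(K_3,\dots,K_r)$, where $K_j$ is a real symmetric tensor of order $j$ on $\mathbb R^n$.

**Definition 1.** *A tuple is* separated *if it has the form*
$$K(V,\lambda):=\Big(\sum_{i=1}^n\lambda_{ij}\,v_i^{\otimes j}\Big)_{j=3}^r,$$
*where $V$ is an orthogonal matrix with columns $v_i$ and $|\lambda_{ij}|\le\Lambda$. It is* nondegenerate *if, in addition, $\sum_j\lambda_{ij}^2\ge\gamma_0^2$ for every $i$.*

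The polynomials $x\mapsto K_j[x^j]$ are then linearly separated, in the sense of Theis (2004), in the coordinates given by $V$. Permuting the $v_i$ or changing their signs, with the corresponding change of $\lambda$, leaves the tuple unchanged. We call this relabeling.

For separated $K$, the Cauchy-Schwarz inequality gives $|K_j[x_1,\dots,x_j]|\le\Lambda|x_1|\cdots|x_j|$. Hence, for unit vectors $u,v$,
$$|K_j[u^j]-K_j[v^j]|\le r\Lambda|u-v|.\tag{2.1}$$

**Lemma 1.** *Let $K=K(U,\kappa)$ be nondegenerate and $K'=K(V,\lambda)$ be separated.*

*i. $\|K-K'\|\le C(\|U-V\|+\|\kappa-\lambda\|)$.*

*ii. After relabeling $(V,\lambda)$, we have $\|U-V\|+\|\kappa-\lambda\|\le C\|K-K'\|$.*

**Proof.** i. Changing $\kappa$ to $\lambda$ moves the tuple by $\|\kappa-\lambda\|$. Now replace $u_i$ by $v_i$ in one tensor slot at a time. In each step, the terms belonging to different $i$ are orthogonal, so the tensor moves by at most $\Lambda\|U-V\|$.

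ii. Put $D:=K-K'$. Up to a constant factor, the Hessian of $D_j[x^j]$ at $u_i$ is
$$D_j[u_i^{j-2}]=\kappa_{ij}u_iu_i^\top-\sum_l\lambda_{lj}(v_l\cdot u_i)^{j-2}v_lv_l^\top .$$
In the basis $V$, its off-diagonal entries have squared sum $\kappa_{ij}^2\big(1-\sum_l(u_i\cdot v_l)^4\big)$. This is at least $\kappa_{ij}^2(1-m_i)$, where $m_i:=\max_l(u_i\cdot v_l)^2$. The tensors $u_i^{\otimes(j-2)}$ are orthonormal, so summation over $i$ and $j$ gives
$$\gamma_0^2\sum_i(1-m_i)\le\|D\|^2 .$$
Indices with $m_i>1/2$ have distinct maximizers. Extend this assignment to a permutation, and choose signs so that $u_i\cdot v_i\ge0$. Then $|u_i-v_i|^2\le4(1-m_i)$ for all $i$, which bounds $\|U-V\|$. Finally, equation 2.1 gives
$$|\kappa_{ij}-\lambda_{ij}|\le r\Lambda|u_i-v_i|+|D_j[v_i^j]|,$$
and $\sum_{i,j}D_j[v_i^j]^2\le\|D\|^2$. ∎

A *sample* is a sequence $a=(a_1,\dots,a_N)$ in $\mathbb R^n$, where $N$ is a multiple of $r$. We cut it into consecutive blocks $a^{(q)}\in(\mathbb R^n)^r$, $q=1,\dots,N/r$. Matrices act on samples term by term. For a block $y=(y_1,\dots,y_r)$ and $3\le j\le r$, put
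$$\zeta_j(y):=\sum_{l=1}^je^{2\pi\mathrm il/j}\,y_l\in\mathbb C^n .$$
In order to optimize over samples efficiently, we embed them in a convex set.

**Definition 2.** *A* relaxed sample *$\mathcal E$ consists of linear functionals $\mathcal E_1,\dots,\mathcal E_{N/r}$ on the real polynomials of degree at most $2r-2$ in $y\in(\mathbb R^n)^r$, such that $\mathcal E_q1=1$ and $\mathcal E_qp^2\ge0$ whenever $\deg p\le r-1$.*

A sample $a$ is identified with the evaluations at its blocks. We extend the functionals to complex coefficients. For polynomials $p=(p_q)$ that may depend on the block, write
$$\mathcal Ep:=\frac rN\sum_q\mathcal E_qp_q,\qquad \|p\|_{\mathcal E}:=(\mathcal E|p|^2)^{1/2}.$$
In degrees at most $r-1$, positivity implies that $\|\cdot\|_{\mathcal E}$ is a seminorm and that $|\mathcal E(pp')|\le\|p\|_{\mathcal E}\|p'\|_{\mathcal E}$. Define
$$d(\mathcal E,a)^2:=\frac1N\sum_q\mathcal E_q|y-a^{(q)}|^2,\qquad M(\mathcal E):=\Big(\frac1j\operatorname{Re}\mathcal E\,\zeta_j^{\otimes j}\Big)_{j=3}^r\in\mathcal T .$$
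For two samples, $d$ is the root mean square distance. The triangle inequality $d(\mathcal E,a)\le d(\mathcal E,w)+d(w,a)$ holds for all samples $a,w$. We will see in lemma 4 that $M$ estimates cumulants.

**Definition 3.** *A relaxed sample is* admissible *with constant $B$ if*
$$\big\|\langle T,\zeta_j^{\otimes(j-1)}\rangle\big\|_{\mathcal E}^2\le B\|T\|^2\tag{2.2}$$
*for $3\le j\le r$ and all real tensors $T$ of order $j-1$, and if $\mathcal E(1+|y|^2)^{r-1}\le Bn^{r-1}$.*

The constant is $B$ unless stated otherwise. All conditions in definitions 2 and 3 are linear matrix inequalities or linear equations. The last one serves only to make the feasible set bounded.

**Lemma 2.** *Let the relaxed sample $\mathcal E$ and the sample $a$ be admissible. Put $\zeta:=\zeta_j(y)$ and $\zeta':=\zeta_j(a^{(q)})$. Let $P$ be a product of $j-1$ factors, the $l$th being $b_l\cdot\zeta$ or $b_l\cdot\zeta'$ with $b_l\in\mathbb R^n$. Then $\|P\|_{\mathcal E}\le C\prod_l|b_l|$.*

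**Proof.** We may assume $|b_l|=1$. Suppose that $p$ factors involve $\zeta$. By polarization, their product is a linear combination of boundedly many powers $(b\cdot\zeta)^p$, with real unit vectors $b$ and bounded coefficients. So it suffices to treat one such power. Let $c_q$ be the largest modulus of the remaining factors in block $q$, or $1$ if there are none. By admissibility of $a$, the average of $c_q^{2j-2}$ is at most $C$.

Put $f:=b\cdot\zeta$ and $m_l:=\mathcal E_q|f|^{2l}$. Cauchy-Schwarz, applied to $f^l\bar f$ and $\bar f^{\,l-1}$, gives $m_l^2\le m_{l-1}m_{l+1}$ for $1\le l\le j-2$. Since $m_0=1$, it follows that $m_p\le m_{j-1}^{p/(j-1)}$. By Young's inequality,
$$c_q^{2(j-1-p)}m_p\le c_q^{2j-2}+m_{j-1}.$$
Average over $q$ and apply equation 2.2 with $T=b^{\otimes(j-1)}$. ∎

The next theorem says that $M$ is Lipschitz, independently of the dimension, when tested against differences of separated tuples.

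**Theorem 1.** *There is a constant $C_1\ge1$, depending only on $r,\Lambda,\gamma_0,B$, with the following property. If $K$ is nondegenerate, $K'$ is separated, $\mathcal E$ is an admissible relaxed sample, and $a$ is an admissible sample, then*
$$|\langle K-K',\,M(\mathcal E)-M(a)\rangle|\le C_1\,\|K-K'\|\;d(\mathcal E,a).\tag{2.3}$$

**Proof.** Write $K=K(U,\kappa)$ and $K'=K(V,\lambda)$, labeled as in lemma 1ii. Fix $j$, let $\zeta,\zeta'$ be as in lemma 2, and put
$$e:=\zeta-\zeta',\qquad h_i:=u_i-v_i,\qquad \delta:=d(\mathcal E,a).$$
The quadratic form $r|y|^2-|\zeta_j(y)|^2$ is nonnegative, hence a sum of squares. So for every real orthonormal basis $(b_i)$,
$$\sum_i\|b_i\cdot e\|_{\mathcal E}^2=\mathcal E|e|^2\le r^2\delta^2 .\tag{2.4}$$
Set $F_i(x):=(u_i\cdot x)^j-(v_i\cdot x)^j$. The contribution of order $j$ to the inner product in equation 2.3 is $1/j$ times the real part of
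$$\sum_i(\kappa_{ij}-\lambda_{ij})\,\mathcal E\big[(u_i\cdot\zeta)^j-(u_i\cdot\zeta')^j\big]+\sum_i\lambda_{ij}\,\mathcal E\big[F_i(\zeta)-F_i(\zeta')\big].$$

The first bracket is $u_i\cdot e$ times a sum of $j$ products covered by lemma 2. By Cauchy-Schwarz and equation 2.4, the first sum has modulus at most $C\|\kappa-\lambda\|\delta$.

For the second sum, Taylor's formula gives
$$F_i(x)=j(v_i\cdot x)^{j-1}(h_i\cdot x)+(h_i\cdot x)^2\,Q(u_i\cdot x,\,v_i\cdot x),$$
where $Q$ is a fixed homogeneous polynomial of degree $j-2$. In each product, replace $\zeta$ by $\zeta'$ one factor at a time, beginning in the first product with the factor $h_i\cdot x$. This yields
$$F_i(\zeta)-F_i(\zeta')=j(v_i\cdot\zeta)^{j-1}(h_i\cdot e)+R_i .$$
Each of the boundedly many terms of $R_i$ is a bounded multiple of $u_i\cdot e$, $v_i\cdot e$, or $h_i\cdot e$, times a product of $j-1$ factors of which at least one is $h_i\cdot\zeta$ or $h_i\cdot\zeta'$. Since $|h_i|\le2$, lemma 2 shows that
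$$|\mathcal ER_i|\le C|h_i|\big(\|u_i\cdot e\|_{\mathcal E}+\|v_i\cdot e\|_{\mathcal E}\big).$$
By equation 2.4, these terms contribute at most $C\|U-V\|\delta$.

The leading terms have to be estimated together. Put $T_l:=\sum_i\lambda_{ij}(h_i)_l\,v_i^{\otimes(j-1)}$. Then $\sum_l\|T_l\|^2\le\Lambda^2\|U-V\|^2$, and
$$\sum_i\lambda_{ij}(v_i\cdot\zeta)^{j-1}(h_i\cdot e)=\sum_{l=1}^ne_l\,\langle T_l,\zeta^{\otimes(j-1)}\rangle .$$
By equations 2.2 and 2.4, the value of $\mathcal E$ on this sum has modulus at most $r\sqrt B\Lambda\|U-V\|\delta$. Summing over $j$ and using lemma 1ii completes the proof. ∎

## 3 Separability of Linear BSS under Arbitrary Selection

Fix $L\ge1$, $r\ge3$, and $\gamma>0$.

**Definition 4.** *A random variable $S$ belongs to the class $\mathcal S(L,r,\gamma)$ if it has mean $0$ and variance $1$, if $E\exp(S^2/L^2)\le2$, and if one of its cumulants of orders $3,\dots,r$ has modulus at least $\gamma$.*

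Neither a density nor symmetry is required, and the relevant cumulant may differ from source to source. The cumulant condition is just uniform nongaussianity. Indeed, for each $\delta>0$, all standardized laws that satisfy the tail bound and have Kolmogorov distance at least $\delta$ from the standard gaussian lie in one class $\mathcal S(L,r,\gamma)$. Otherwise a sequence of such laws would have all its moments tending to the gaussian ones, and would converge to the gaussian.

Let $\mu$ be the joint law of $n$ independent sources from $\mathcal S(L,r,\gamma)$. We consider the model
$$x_t=A(s_t+\eta_t)+b,\qquad t=1,\dots,N,\tag{3.1}$$
with unknown $A\in\mathrm{Gl}(n)$ and $b\in\mathbb R^n$. Our only assumption on the selection is that, as measures,
$$\operatorname{Law}(s_1,\dots,s_N)\le\alpha^{-N}\mu^{\otimes N}\tag{3.2}$$
for some $\alpha\in(0,1]$. The perturbations $\eta_t$ are arbitrary and may depend on all the $s_t$. We denote their realized mean energy by $\rho^2:=\frac1N\sum_t|\eta_t|^2$.

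Equation 3.2 holds if each draw $s$ from $\mu$ is retained independently with a probability $\pi(s)$ such that $\int\pi\,d\mu\ge\alpha$. In particular, it holds under truncation to any measurable set of probability at least $\alpha$. It also holds, with $\alpha=N/(eN')$, if an adversary inspects $N'$ draws and keeps any $N$ of them, because $\binom{N'}N\le(eN'/N)^N$.

From now on, constants depend only on $L,r,\gamma$. Running times count operations on real numbers, with gaussian random numbers and spectral decompositions available exactly. Convex programs are solved only approximately.

**Theorem 2 (Separability under arbitrary selection).** *There are a constant $C$ and a randomized algorithm with the following property. Let $0<\varepsilon<1$, and let $N\ge Cn^{2r-2}\varepsilon^{-3}$ be a multiple of $r$. Assume equations 3.1 and 3.2, with independent sources from $\mathcal S(L,r,\gamma)$. Given only $L,r,\gamma,\varepsilon$ and $x_1,\dots,x_N$, the algorithm returns $\hat A$ and $\hat s_1,\dots,\hat s_N$ such that, with probability at least $1-\varepsilon$,*
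$$\|A^{-1}\hat A-\Pi\|^2+\frac1N\sum_{t=1}^N|\hat s_t-\Pi^\top s_t|^2\le C\Big(\ln\frac1\alpha+\rho^2+\varepsilon^2\Big)\tag{3.3}$$
*for some signed permutation matrix $\Pi$. Its running time is polynomial in $N$, with an exponent depending only on $r$.*

The algorithm knows neither $\alpha$ nor $\rho$, and the condition number of $A$ does not enter. An error of order $n$ in equation 3.3 would correspond to no separation at all. The bound is therefore informative until $\ln(1/\alpha)+\rho^2$ reaches a constant multiple of $n$. The proof is completed in section 4.3.

**Corollary 1.** *There is $c>0$, depending only on $L,r,\gamma$, with the following property. Let $S$ and $S'$ each have independent components from $\mathcal S(L,r,\gamma)$, and let $A$ be orthogonal. Then*
$$1-d_{\rm TV}(AS,S')\le\exp\Big(-c\min_\Pi\|A-\Pi\|^2\Big),$$
*where $d_{\rm TV}$ is the total variation distance of the laws and $\Pi$ runs over signed permutation matrices.*

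**Proof.** The left side is the mass $\alpha$ of the minimum of the two laws, and we may assume $\alpha>0$. Independent draws from the normalized minimum satisfy equations 3.1 and 3.2 with $\rho=0$, both for the mixing matrix $A$ and for $I$. For $\varepsilon<1/2$, some output $\hat A$ therefore satisfies equation 3.3 for both models. By the triangle inequality, $\min_\Pi\|A-\Pi\|^2\le4C(\ln(1/\alpha)+\varepsilon^2)$. Let $\varepsilon\to0$. ∎

**3.1 A Two-Dimensional Example and Optimality.** Two uniform sources fill a square. After rotation by 45 degrees they fill another square, which meets the first in an octagon. Data truncated to this octagon cannot distinguish the two mixing matrices. Repeating the construction in disjoint pairs of coordinates gives the following bound.

**Theorem 3.** *Let the sources be identically distributed with a density. There is $q_0\in(0,1)$, depending only on that density, such that the following holds with*
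$$m:=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\ln(1/\alpha)}{\ln(1/q_0)}\Big\rfloor\Big\}.$$
*For every $N$ and every estimator $\hat A$, there is a model satisfying equations 3.1 and 3.2, with orthogonal $A$ and $\rho=0$, in which $\min_\Pi\|A^{-1}\hat A-\Pi\|^2\ge m/4$ with probability at least $1/2$.*

**Proof.** We may assume $m\ge1$. Let $p$ be the joint density of two sources, and let $p_b$ be their density after rotation by 45 degrees and translation by $b\in\mathbb R^2$. Since $\iint\min(p,p_b)\,dx\,db>0$, we can fix $b$ and $q_0\in(0,1)$ with $\int\min(p,p_b)\ge q_0$.

The first model has mixing matrix $I$ and no translation. The second applies the rotation and translation to each of the first $m$ pairs; call its mixing matrix $R$. Retain an observation with probability $\prod\min(p,p_b)/p$ in the first model and $\prod\min(p,p_b)/p_b$ in the second, the products running over these pairs. The retention probability is at least $q_0^m\ge\alpha$, and the retained data have the same law in both models.

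Each of the first $2m$ rows of $R$ has squared distance at least $2-\sqrt2$ from every signed coordinate vector. Hence $\|R-\Pi\|^2>m$ for all $\Pi$. By the triangle inequality, no matrix $\hat A$ has squared error less than $m/4$ in both models. One of these two disjoint events has probability at most $1/2$. ∎

Thus, for a fixed source density in $\mathcal S(L,r,\gamma)$ and $\rho=0$, the error per source can be made to tend to zero under all selection rules exactly when $\ln(1/\alpha)=o(n)$.

**3.2 Gaussian Smoothing.** By concentration of measure, a selected sample should lie close to a typical unselected one. For discrete sources, the distance obtained in this way is too large, so we first smooth with a gaussian kernel. Put $\sigma:=4L$ and $\tau:=\sqrt{1+\sigma^2}$. Concentration for such convolutions is known (see Chen, Chewi, & Niles-Weed, 2021); we include a short proof of the form we need.

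**Lemma 3.** *Let $S\in\mathcal S(L,r,\gamma)$, and let $G$ be an independent standard gaussian. The law of $(S+\sigma G)/\tau$ is the image of the standard gaussian law under an $e^5$-Lipschitz map.*

**Proof.** Since $\sigma\le\tau$, it suffices to treat $Y+G$ with $Y:=S/\sigma$. Let $\varphi$ and $\Phi$ be the gaussian density and distribution function. The density of $Y+G$ is $p=\varphi e^\psi$, where $\psi(x):=\ln E\exp(xY-Y^2/2)$ is convex. Jensen's inequality and $xY\le x^2/64+16Y^2$ give
$$-\tfrac12\le\psi(x)\le x^2/64+\ln2 .$$
For $x\ge3$, it follows that $\psi'(x)\le(\psi(2x)-\psi(x))/x\le x/2$. Thus $(\ln p)'(x)\le-x/2$, and the distribution function $F$ of $p$ satisfies $1-F(x)\le2p(x)/x$ for $x\ge3$.

The map $F^{-1}\circ\Phi$ has derivative $\varphi(g)/p(x)$ at $g$, where $F(x)=\Phi(g)$. If $|x|\le3$, this is at most $e^5$, because $p\ge e^{-1/2}\varphi$. If $x\ge3$, then
$$1-\Phi(g)\ge e^{-1/2}(1-\Phi(x))\ge1-\Phi(x+1),$$
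so $g\le x+1$. The function $\varphi/(1-\Phi)$ is increasing and is at most $x+2$ at $x+1$. Hence $\varphi(g)\le(x+2)\,2p(x)/x\le4p(x)$. The case $x\le-3$ follows by reflection. ∎

Let $\tilde\mu$ be the joint law of the independently smoothed sources, and let $\kappa_{ij}$ be the $j$th cumulant of its $i$th coordinate. For $j\ge3$, smoothing divides the cumulant by $\tau^j$. So we can fix $\Lambda$ and $\gamma_0:=\gamma\tau^{-r}$ such that $K(I,\kappa)$ is nondegenerate.

For a sample $c$, let $\bar c$ be its mean and $\operatorname{Cov}(c)$ its covariance, both normalized by $1/N$. Call $c$ *regular* if it is admissible with constant $B/2$ and
$$|\bar c|\le\varepsilon,\qquad\|\operatorname{Cov}(c)-I\|\le\varepsilon,\qquad\|M(c)-K(I,\kappa)\|\le\varepsilon .$$

**Lemma 4.** *For suitable constants $B$ and $C$, the following holds when $N\ge Cn^{2r-2}\varepsilon^{-3}$. A random sample whose law is at most $\alpha^{-N}\tilde\mu^{\otimes N}$ lies, with probability at least $1-\varepsilon/3$, within distance $C(\sqrt{\ln(1/\alpha)}+\varepsilon)$ of a regular sample.*

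**Proof.** First consider a block drawn from $\tilde\mu^{\otimes r}$. The coordinates $\xi_1,\dots,\xi_n$ of $\zeta_j$ are independent. The sum $\sum_{l=1}^je^{2\pi\mathrm ilp/j}$ equals $j$ if $j$ divides $p$ and vanishes otherwise. Therefore
$$\ln Ee^{z\xi_i}=j\kappa_{ij}z^j/j!+O(|z|^{2j}).$$
This gives Good's formula: $E\xi_i^p=0$ for $1\le p<j$, and $E\xi_i^j=j\kappa_{ij}$. Hence $M$ has expectation $K(I,\kappa)$.

An entry of the matrix $E\,\zeta_j^{\otimes(j-1)}(\zeta_j^{\otimes(j-1)})^*$ vanishes unless its row and column tuples contain the same set of indices. So each row has at most $r^r$ nonzero entries, all bounded, and the operator norm is bounded. Also $E(1+|y|^2)^{r-1}\le Cn^{r-1}$.

Under $\tilde\mu^{\otimes N}$, the entries of the corresponding empirical matrices, of $M$, and of the first two moments are $O(n^{2r-2})$ averages, each of variance at most $C/N$. By Markov's inequality, for $B$ and $C$ large enough, the closed set $\mathcal G$ of regular samples has $\tilde\mu^{\otimes N}(\mathcal G)\ge1/2$.

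Gaussian concentration states that the complement of the $x$-neighborhood of a set of standard gaussian measure at least $1/2$ has measure at most $e^{-x^2/2}$ (Ledoux, 2001). Applying lemma 3 to each of the $nN$ coordinates, we get
$$\tilde\mu^{\otimes N}\{c:d(c,\mathcal G)>x\}\le\exp\big(-Nx^2/(2e^{10})\big).$$
Choose $x^2=2e^{10}(\ln(1/\alpha)+\varepsilon^2)$. After multiplication by $\alpha^{-N}$, the bound becomes $e^{-N\varepsilon^2}\le\varepsilon/3$. ∎

**3.3 Whitening the Selected Data.** The algorithm begins by computing $\Sigma:=\operatorname{Cov}(x)$ and
$$z_t:=(\Sigma^{1/2})^+(x_t-\bar x),\qquad w_t:=(z_t+\sigma g_t)/\tau .\tag{3.4}$$
Here $+$ denotes the pseudoinverse, and the $g_t$ are fresh independent standard gaussian vectors. Selection biases $\Sigma$ and can even make it singular. The next lemma bounds the effect.

**Lemma 5.** *Under the assumptions of theorem 2, put $\beta:=C(\sqrt{\ln(1/\alpha)}+\rho+\varepsilon)$ with a suitable constant $C\ge1$. There is a data-dependent orthogonal matrix $U$ such that, with probability at least $1-2\varepsilon/3$:*

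*i. $\|A^{-1}\Sigma^{1/2}-U^\top\|\le\beta$ and $d(U^\top z,s)\le\beta$.*

*ii. Some sample $a$, admissible with constant $B/2$, satisfies $d(w,a)\le\beta$ and $\|M(a)-K(U,\kappa)\|\le\varepsilon$.*

We will use the following identity here and in section 4. If symmetric matrices $X,Y$ have orthonormal eigenvectors $\chi_l,\chi'_m$ with eigenvalues $\nu_l,\nu'_m$, then
$$\|f(X)-f(Y)\|^2=\sum_{l,m}(f(\nu_l)-f(\nu'_m))^2(\chi_l\cdot\chi'_m)^2 .\tag{3.5}$$

**Proof.** Let $s'_t:=s_t+\eta_t$, $\Gamma:=\operatorname{Cov}(s')$, and $\omega:=\|\Gamma^{1/2}-I\|$. Since $\Sigma=A\Gamma A^\top$, polar decomposition gives $A\Gamma^{1/2}=\Sigma^{1/2}U$ with $U$ orthogonal. The matrix $U$ maps $\ker\Gamma$ onto $\ker\Sigma$, hence also range onto range. So $z_t=U(\Gamma^{1/2})^+(s'_t-\bar s')$, and
$$\|A^{-1}\Sigma^{1/2}-U^\top\|=\omega,\qquad d(U^\top z,s')\le\omega+|\bar s'| .\tag{3.6}$$

The vectors $g'_t:=U^\top g_t$ are standard gaussian and independent of $(s,\eta)$. By equation 3.2, lemma 4 applies to $(s+\sigma g')/\tau$. With probability at least $1-\varepsilon/3$, there is thus a regular sample $c$ with
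$$d\big((s'+\sigma g')/\tau,\;c\big)\le\beta_0:=C\big(\sqrt{\ln(1/\alpha)}+\rho+\varepsilon\big).\tag{3.7}$$

Write $\operatorname{Cov}(s'+\sigma g')=\Gamma+\sigma^2I+Z$. Conditionally on $s'$,
$$E\|Z\|^2\le\frac{C(n\operatorname{tr}\Gamma+n^2)}N\le\frac{C'n(n+\omega^2)}N,\qquad E|\bar g'|^2=\frac nN .$$
By Markov's inequality and the size of $N$, with probability at least $1-\varepsilon/3$ we have $\|Z\|\le(\varepsilon+\omega)/8$ and $|\bar g'|\le\varepsilon$. Taking means in equation 3.7 then shows $|\bar s'|\le C\beta_0$.

The vector of ordered singular values of a matrix is 1-Lipschitz for the Frobenius norm (Mirsky, 1960). Applied to the centered data matrices in equation 3.7, this gives
$$\|(\Gamma+\sigma^2I+Z)^{1/2}-\tau I\|\le\tau(\beta_0+\varepsilon).$$
By equation 3.5, removing $Z$ changes the square root by at most $\|Z\|/\sigma$. Moreover, $|\sqrt\nu-1|\le2\tau|\sqrt{\nu+\sigma^2}-\tau|$ for all $\nu\ge0$. Since $\tau\le2\sigma$, we obtain
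$$\omega\le2\tau^2(\beta_0+\varepsilon)+(\varepsilon+\omega)/2,$$
so $\omega\le C\beta_0$. Equation 3.6 now proves part i. For part ii, take $a:=Uc$ and combine equations 3.6 and 3.7. Admissibility is invariant under $U$, and $M$ rotates with the sample. ∎

## 4 BSS by Projection and Hessian Diagonalization

It remains to find $K:=K(U,\kappa)$ from $w$. The empirical cumulants can be far from it. For example, multiply each source vector by $\sqrt{1+\vartheta}$ or $\sqrt{1-\vartheta}$ according to a fair coin. The covariance is unchanged, and the mean squared displacement is at most $\vartheta^2n$. But the fourth cumulant tensor moves by at least $\vartheta^2n$, whereas its true norm is $O(\sqrt n)$.

We therefore move the data so that their cumulants come as close as possible to a current guess $K'$, starting from $K'=0$. By theorem 1, a small movement cannot remove much of the true discrepancy $K-K'$. Minimality then forces most of the spurious part to be removed.

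**4.1 The Projection Step.** Given a separated $K'$, consider for each $R\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $R\le4\sqrt n$ the convex program
$$\text{minimize }\|M(\mathcal E)-K'\|\quad\text{over admissible }\mathcal E\text{ with }d(\mathcal E,w)^2\le R^2 .\tag{4.1}$$
Run the ellipsoid method with target accuracy $\varepsilon$ for a fixed polynomial number of steps, and let $\mathcal E_R$ be the best feasible point found, if there is one. Choose $\hat R$ to minimize
$$\|M(\mathcal E_R)-K'\|+2C_1R,$$
and return $\hat K:=M(\mathcal E_{\hat R})$. If no feasible point was found, return $K'$.

**Lemma 6.** *Suppose that lemma 5ii holds and that $\varepsilon\le\beta\le\sqrt n$. Then for every separated $K'$,*
$$\|\hat K-K\|^2\le48C_1\beta\,\|K'-K\|+100C_1^2\beta^2 .$$

**Proof.** Let $R_*$ be the radius in $[2\beta,4\beta)$. For this radius, the sample $a$ is feasible, with slack in the admissibility and distance constraints.

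Mix its functionals with the standard gaussian expectation, giving the latter a weight $\varepsilon^2/(Cn)$. This preserves slack and makes the moment matrices positive definite, with inverse polynomial least eigenvalue. So within the affine space $\mathcal E_q1=1$, the feasible set contains a ball of inverse polynomial radius. By definition 3, it lies in a ball of polynomial radius. Under these conditions, the ellipsoid method finds a feasible $\varepsilon$-optimal point in polynomial time (Grötschel, Lovász, & Schrijver, 1988). For the other radii, we will use only feasibility.

Put $D:=K-K'$ and $\Delta:=\|D\|$. Comparison with $R_*$ gives
$$\|\hat K-K'\|+2C_1\hat R\le\Delta+2\varepsilon+8C_1\beta\le\Delta+10C_1\beta .\tag{4.2}$$
Since $d(\mathcal E_{\hat R},a)\le\hat R+\beta$ and $\|M(a)-K\|\le\beta$, theorem 1 gives
$$\langle D,\hat K-K'\rangle=\Delta^2+\langle D,\hat K-K\rangle\ge\Delta^2-C_1\Delta(\hat R+2\beta).\tag{4.3}$$
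In particular, $\|\hat K-K'\|\ge\Delta-C_1(\hat R+2\beta)$, which is also true if $\Delta=0$. Together with equation 4.2, this shows $\hat R\le12\beta$. Using both equations again,
$$\begin{aligned}\|\hat K-K\|^2&=\|\hat K-K'\|^2-2\langle D,\hat K-K'\rangle+\Delta^2\\&\le(\Delta+10C_1\beta)^2-2\Delta^2+28C_1\beta\Delta+\Delta^2,\end{aligned}$$
which is the claim. ∎

**4.2 Hessian Diagonalization with Linear Error.** In order to iterate, we must replace $\hat K$ by a separated tuple while losing only a constant factor. Following Ma et al. (2016) and Schramm and Steurer (2017), we diagonalize random linear combinations of Hessians of a clipped quartic form. We refine the eigenvectors by the tensor power method (see Anandkumar, Ge, Hsu, Kakade, & Telgarsky, 2014) and add a selection rule that makes the total error linear at every scale.

**Lemma 7.** *There is a randomized algorithm that, given $\hat K\in\mathcal T$ and $\varepsilon,\varepsilon'\in(0,1)$, returns a separated tuple $K''=K(V,\lambda)$ in time polynomial in $n$, $1/\varepsilon$, and $\ln(1/\varepsilon')$. For every nondegenerate $K=K(U,\kappa)$, with probability at least $1-\varepsilon'$,*
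$$\|K''-K\|\le C(\|\hat K-K\|+\varepsilon).$$

**Proof.** *Step 1: Normalization.* Write $\hat K_j$ as an $n^2\times n^{j-2}$ matrix, and let $X$ consist of these matrices side by side. Apply $f(\nu):=\min(|\nu|/\gamma_0,1)$ to
$$\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},$$
and regard the upper left block of the result as a tensor $T_0$ of order four.

For the input $K$, the left singular vectors with nonzero singular value can be taken to be the $u_i\otimes u_i$, and these singular values are at least $\gamma_0$. The result would then be $T_*:=\sum_iu_i^{\otimes4}$. By equation 3.5, $\|T_0-T_*\|\le C\|\hat K-K\|$.

The symmetric tensors $T$ with $\|T[v]\|\le|v|$ for all $v$ form a convex body containing $T_*$. Compute a member $T$ whose distance from $T_0$ is minimal up to $\varepsilon$. Put $W:=T-T_*$, $\delta:=\|W\|$, and $\delta_i:=\|W[u_i]\|$. Then
$$\delta\le C\|\hat K-K\|+\varepsilon,\qquad\sum_i\delta_i^2=\delta^2,\qquad\|W[v]\|\le2|v| .\tag{4.4}$$

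*Step 2: Refinement.* Let $\phi(v):=T[v^3]/|T[v^3]|$. Suppose that $\delta_i\le1/50$ and that $v=u_i+h$ is a unit vector with $|h|\le1/5$. Then $(u_i\cdot v)^3\ge0.94$, and
$$|T_*[v^3]-(u_i\cdot v)^3u_i|\le|h|^3 .$$
In the expansion of $W[v^3]$, the terms containing $u_i$ have total norm at most $2\delta_i$, and $|W[h^3]|\le2|h|^3$. Hence
$$|\phi(v)-u_i|\le\frac{2(2\delta_i+3|h|^3)}{0.94}\le5\delta_i+\frac{|h|}2\le\frac15 .$$
After $\ell$ iterations,
$$|\phi^\ell(v)-u_i|\le10\delta_i+2^{-\ell}.\tag{4.5}$$
The same holds near $-u_i$. Set $\theta:=10^{-5}$, and take the least $\ell$ with $2^{-\ell}\le\min(\theta/200,\varepsilon/\sqrt n)$. Call $i$ *good* if $\delta_i\le\theta/200$. At most $C\delta^2$ indices are not good.

*Step 3: Candidates.* Draw an $n\times n$ matrix $G$ with independent standard gaussian entries, and contract it with two slots of $T$. Take a unit eigenvector for the largest eigenvalue of the resulting symmetric matrix $T[G]$. Apply $\phi^\ell$ to obtain $v_0$, and put $v:=\phi^\ell(v_0)$. Keep $v$ if these vectors are defined and
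$$|v-v_0|\le1/10,\qquad T[v^4]\ge1-\theta .$$

Fix a good $i$. We have $T[G]=\sum_{l,m}g_{lm}T[u_l,u_m]$ with independent standard gaussians $g_{lm}$, and $\sum_{l,m}T[u_l,u_m]^2\preceq I$. For symmetric $n\times n$ matrices with $\sum_lX_l^2\preceq I$, a gaussian series satisfies
$$P\Big(\Big\|\sum_lg_lX_l\Big\|_{\rm op}\ge x\Big)\le2ne^{-x^2/2}$$
(Tropp, 2012). Put $x_0:=\sqrt{2\ln(4n)}$. With probability at least $1/2$, our series without its $(i,i)$ term has operator norm at most $x_0$. Independently, $g_{ii}\ge7x_0$ with probability at least $n^{-50}/C$.

When both events occur,
$$\|T[G]/g_{ii}-u_iu_i^\top\|_{\rm op}\le\delta_i+1/7\le0.15 .$$
The component of the eigenvector orthogonal to $u_i$ then has length at most $0.15/0.85$, so the eigenvector is within $1/5$ of $\pm u_i$. By equation 4.5, both $v_0$ and $v$ are within $11\theta/200$ of that signed vector. Also $T[v^4]\ge1-\delta_i-44\theta/200\ge1-\theta$, so $v$ is kept.

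Repeat the trial $\lceil Cn^{50}\ln(n/\varepsilon')\rceil$ times. With probability at least $1-\varepsilon'$, every good $i$ has a kept vector within $11\theta/200$ of $\pm u_i$. Assume this from now on.

*Step 4: Selection.* Say that a kept vector $v$ is *matched* to $i$ if $\delta_i\le1/50$ and $v$ is within $1/10$ of $\pm u_i$. Its predecessor $v_0$ is then within $1/5$, so $v$ is in fact within $10\delta_i+2^{-\ell}$ of $\pm u_i$.

An unmatched kept vector satisfies $\|W[v]\|\ge\theta$. Otherwise $\max_i(u_i\cdot v)^2\ge T_*[v^4]\ge1-2\theta$, so $v$ is within $2\sqrt\theta$ of some $\pm u_i$. Then $\delta_i\le\theta+4\sqrt\theta<1/50$ by equation 4.4, and $v$ is matched.

Go through the kept vectors in any order. Accept $v$ if its projection onto the span of the previously accepted vectors has length at most $\theta/8$. Two accepted vectors cannot be matched to the same index. Let $J$ be the set of indices matched by accepted vectors, and let $p$ be the number of unmatched accepted vectors.

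The Gram-Schmidt unit vector $v'$ of an unmatched accepted vector satisfies $\|W[v']\|\ge\theta-\theta/4$. These unit vectors are orthonormal, so $p\le C\delta^2$. Let $P$ be the orthogonal projection onto the final span, which has dimension $|J|+p$. Then
$$\sum_{i\notin J}|Pu_i|^2=p+\sum_{i\in J}(1-|Pu_i|^2)\le p+\sum_{i\in J}(10\delta_i+2^{-\ell})^2\le C(\delta^2+\varepsilon^2).$$
If a good $i$ is not in $J$, its candidate was rejected. Hence $|Pu_i|\ge\theta/8-11\theta/200>\theta/16$. It follows that $n-|J|\le C(\delta^2+\varepsilon^2)$.

*Step 5: Output.* Form an $n\times n$ matrix from the accepted vectors and additional zero columns. After relabeling $(U,\kappa)$, step 4 shows that it is within $C(\delta+\varepsilon)$ of $U$. A nearest orthogonal matrix $V$ is within twice that distance of $U$. Let $\lambda_{ij}$ be $\hat K_j[v_i^j]$, clipped to $[-\Lambda,\Lambda]$. By equation 2.1 and orthonormality of the $v_i^{\otimes j}$,
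$$\|\lambda-\kappa\|\le\|\hat K-K\|+C\|V-U\| .$$
Lemma 1i and equation 4.4 finish the proof. ∎

**4.3 Proof of Theorem 2.** The complete algorithm is as follows.

1. Compute $\Sigma$, $z$, and $w$ by equation 3.4, and set $K':=K(I,0)=0$.
2. Repeat $H:=\lceil\log_2(2+\Lambda\sqrt{rn}/\varepsilon)\rceil$ times: compute $\hat K$ from $K'$ by the projection step, and replace $K'$ by the output of lemma 7 with $\varepsilon':=\varepsilon/(3H)$.
3. With $K'=K(V,\lambda)$, return $\hat A:=\Sigma^{1/2}V$ and $\hat s_t:=V^\top z_t$.

Each step takes time polynomial in $N$. With probability at least $1-\varepsilon$, the conclusions of lemma 5 hold and all applications of lemma 7 succeed for $K=K(U,\kappa)$. We claim that then
$$\|V-U\Pi\|\le C\beta\tag{4.6}$$
for some signed permutation matrix $\Pi$.

If $\beta>\sqrt n$, this holds for every orthogonal $V$. Otherwise, lemmas 6 and 7 show that one round replaces the error $\Delta=\|K'-K\|$ by at most
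$$C\sqrt{\beta\Delta}+C\beta\le\Delta/2+C'\beta .$$
Initially $\Delta\le\Lambda\sqrt{rn}$, so after $H$ rounds $\Delta\le\varepsilon+2C'\beta$. Lemma 1ii now gives equation 4.6.

By lemma 5i,
$$\|A^{-1}\hat A-\Pi\|\le\|A^{-1}\Sigma^{1/2}-U^\top\|+\|U^\top V-\Pi\|\le C\beta .$$
Since $\frac1N\sum_tz_tz_t^\top\preceq I$, we also have
$$d(\hat s,\Pi^\top s)\le\|V-U\Pi\|+d(U^\top z,s)\le C\beta .$$
Squaring and adding proves equation 3.3. ∎

## 5 Approximate Separability of Postnonlinear BSS

The perturbations in equation 3.1 may depend on the sources, so theorem 2 also applies to nonlinear mixtures. Consider the postnonlinear model $x_t=f(As_t)$, where $f=f_1\times\dots\times f_n$ acts on each sensor separately.

**Corollary 2.** *Let the sources, the selection, and $N$ be as in theorem 2. Suppose that the $f_i$ are measurable and that $|f_i(u)-u|\le\delta$ for all $u$. Then with probability at least $1-\varepsilon$, for some signed permutation matrix $\Pi$, the mean squared error per source satisfies*
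$$\frac1{nN}\sum_t|\hat s_t-\Pi^\top s_t|^2\le C\Big(\delta^2\|A^{-1}\|_{\rm op}^2+\frac{\ln(1/\alpha)+\varepsilon^2}n\Big).$$

**Proof.** Put $\eta_t:=A^{-1}(f(As_t)-As_t)$. Then $\rho^2\le n\delta^2\|A^{-1}\|_{\rm op}^2$, and theorem 2 applies. ∎

The distortions need not be continuous or invertible, so quantizing sensors are included. The algorithm does not invert them, and the bound does not vanish for fixed $\delta$. For bounded $\|A^{-1}\|_{\rm op}$, however, the tolerable distortion per sensor does not decrease with the number of sensors.

## 6 Conclusion

We have shown that linear BSS is local in a quantitative sense that persists in high dimensions. For uniformly nongaussian sources with gaussian-type tails, any event of probability $\alpha$ determines the mixture up to a total squared error of order $\ln(1/\alpha)$, and this accuracy can be reached in polynomial time. For identically distributed sources with a density, the order is optimal when $\ln(1/\alpha)$ lies between a constant and $n$.

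Two restrictions deserve further work. The tail condition excludes, for example, Laplacian sources, for which selection can create displacements much larger than those in lemma 4. The exponents and constants of the algorithm are also far too large for practical use. Since theorem 1 does not depend on how the data are moved, it may support a faster replacement for the convex program 4.1.
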